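# On the Extreme Points of the Split Closure for Non-Convex Quadratic Integer Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Split inequalities define a convex relaxation $\mathrm{SC}_n$ of non-convex quadratic programming in $n$ unbounded integer variables. Buchheim and Traversi [2] showed that every integer solution yields an extreme point of $\mathrm{SC}_n$. We determine how fractional the other extreme points can be. All of them are rational, and as $n\to\infty$ their largest denominator is $\exp(\frac12n^2\log n+O(n^2\log\log n))$. The smallest positive slack of a split inequality at an extreme point is the reciprocal of a quantity of the same form. The same estimate holds for the largest integer coefficients needed by a facet of the integer hull, even if an affine unimodular change of variables may be chosen for each facet.

## 1 Introduction

We consider quadratic integer programs without bounds on the variables,

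$$\min\{x^\top Qx+L^\top x+c\mid x\in\mathbb Z^n\}\,.\tag{1}$$

The objective function is linear in the matrix $\ell(x)=\binom1x\binom1x^\top$. Problem (1) therefore amounts to linear optimization over the closed convex hull $\mathrm{IQ}_n$ of these matrices. Letchford [11] introduced the *split inequalities*

$$\langle v(v+e_0)^\top,X\rangle\ge0\qquad\forall v\in\mathbb Z^{n+1},\tag{2}$$

which are valid for $\mathrm{IQ}_n$ because a product of two consecutive integers is non-negative. Together they define the *split closure* $\mathrm{SC}_n$. Burer and Letchford [3] proved $\mathrm{IQ}_2=\mathrm{SC}_2$ and $\mathrm{IQ}_6\ne\mathrm{SC}_6$. The computational value of these inequalities was shown by Buchheim and Traversi [2], and they are also used in [4, 13].

Two results of [2] motivate this paper. By their Theorem 4, each $\ell(x)$ with $x\in\mathbb Z^n$ is an extreme point of $\mathrm{SC}_n$. By the proof of their Theorem 2, infinitely many facet-inducing split inequalities are tight at each such point if $n\ge2$. One would like to complete the first result by a statement on the remaining extreme points, such as half-integrality or a moderate bound on their denominators. The second result shows that even rationality needs an argument, since $\mathrm{SC}_n$ is not locally polyhedral.

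We settle this question up to lower order terms in the exponent. All extreme points of $\mathrm{SC}_n$ are rational, and their largest denominator $q(n)$ satisfies

$$\log q(n)=\tfrac12n^2\log n+O(n^2\log\log n)\,.\tag{3}$$

The lower bound holds in a numerical form: some extreme point satisfies a facet-inducing split inequality strictly, but with slack at most $\exp(-\frac12n^2\log n+O(n^2\log\log n))$. Thus $\Theta(n^2\log n)$ binary digits are necessary and sufficient to tell tight from non-tight split inequalities by their slacks at extreme points. We also prove the analogue of (3) for the coefficients of the facets of $\mathrm{IQ}_n$. These results are asymptotic, and we make no claim about the split closure intersected with a box.

The closest result of this kind that we know is due to Alon and Vũ [1]. They showed that inverses of $0/1$-matrices of order $d$ can have entries of size $d^{(1/2+o(1))d}$, matching Hadamard's bound; see [17] for the consequences for $0/1$-polytopes. For $d=\dim\mathrm{SC}_n=n(n+3)/2$, this has the same leading term as (3). Neither direction of (3) follows from it, however. The coefficients in (2) are unbounded, and we are not free to choose the linear system, since its solution must satisfy all of (2).

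Our methods come from the geometry of numbers. The connection between valid quadratic inequalities and Delaunay polytopes is classical [6, 8]. For the related hypermetric polytope, vertices have been enumerated in small dimensions [5]. For perfect quadratic forms, van Woerden [16] and Moshchevitin [12] give upper and lower bounds of order $n^2\log n$ on the logarithm of their *number*. We are not aware of earlier asymptotic bounds on the denominators or coefficients studied here.

Our upper bound uses a theorem of Regev and Stephens-Davidowitz [14]. The lower bound uses an averaging argument of Minkowski–Hlawka type, perturbed products of Delaunay simplices as in Santos et al. [15], and the Cayley trick [10]. Its main new ingredient is a way to use one badly conditioned lattice many times, so that almost every entry of $X$ contributes to the denominator.

Section 2 fixes notation and collects facts about lattices. Section 3 proves rationality and the upper bound. Section 4 contains the main construction, which is applied to $\mathrm{SC}_n$ in Section 5 and to $\mathrm{IQ}_n$ in Section 6.

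## 2 Preliminaries

Logarithms are natural and $|\cdot|$ is the Euclidean norm. For a symmetric matrix $Q$, we write $Q(x,y)=x^\top Qy$ and $Q[x]=Q(x,x)$. A quadratic polynomial is a real polynomial of degree at most two.

**Definition 1** *Let $\mathscr S_n$ be the set of real symmetric matrices $X$, indexed by $0,\dots,n$, with $X_{00}=1$. We define*

(a) *the* slack $\sigma_v(X):=\langle v(v+e_0)^\top,X\rangle$ *for $v\in\mathbb Z^{n+1}$,*

(b) $\mathrm{SC}_n:=\{X\in\mathscr S_n\mid\sigma_v(X)\ge0\text{ for all }v\in\mathbb Z^{n+1}\}$,

(c) *the* denominator *of a rational matrix $X$ as the least positive integer $q$ for which $qX$ is integer.*

Every $X\in\mathrm{SC}_n$ is positive semidefinite, as one sees by scaling $v$. The inequality $\sigma_v\ge0$ induces a facet of $\mathrm{IQ}_n$ if $v_1,\dots,v_n$ are relatively prime [11]. An affine unimodular change of variables permutes the split inequalities and preserves denominators. Large denominators and small slacks are therefore not caused by a bad choice of coordinates.

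**Definition 2** *Let $Q\succ0$ have order $d$. A non-empty set $D\subset\mathbb Z^d$ is a* cell *of $Q$ if it is the set of integer zeros of a quadratic polynomial that has quadratic part $Q$ and is non-negative on $\mathbb Z^d$. A vector $z\neq0$ is* relevant *if $\{0,z\}$ is a cell.*

Cells are the vertex sets of Delaunay polytopes of any dimension, and they are finite. Single points are cells, and a product of cells is a cell of the direct sum of the forms. We will often use the polynomial

$$\delta_m(x):=|x|^2+\Big(\sum_{i=1}^mx_i-1\Big)^2-1\;\ge\;|x|^2-1\,.$$

It is non-negative on $\mathbb Z^m$, with integer zeros $0,e_1,\dots,e_m$. Its quadratic part is denoted by $\|x\|^2:=|x|^2+(\sum_ix_i)^2$.

The next two lemmas are standard.

**Lemma 1** *Every non-zero $z\in\mathbb Z^d$ is a sum of relevant vectors $z_i$ with $\sum_iQ[z_i]\le Q[z]$.*

Proof. The polynomial $Q(x,x-z)$ vanishes at $0$ and $z$. If $z$ is not relevant, there is thus an integer $x\notin\{0,z\}$ with $Q(x,z-x)\ge0$. Then $Q[x]+Q[z-x]\le Q[z]$, and we conclude by induction on $Q[z]$. $\square$

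**Lemma 2** *Let $D$ be a cell of $Q$, and let $h$ be a quadratic polynomial with quadratic part $B$ whose minimum on $D$ is zero. Then $\{x\in D\mid h(x)=0\}$ is a cell of $Q+\varepsilon B$ for all sufficiently small $\varepsilon>0$.*

Proof. Let $f$ define $D$. There is $c>0$ with $f(x)\ge c(1+|x|^2)$ on $\mathbb Z^d\setminus D$. Hence $f+\varepsilon h$ is positive there for small $\varepsilon$, and it equals $\varepsilon h$ on $D$. $\square$

Taking $h$ affine shows that every non-empty subset of an affinely independent cell of $Q$ is a cell of $Q$.

Both upper bounds rest on the following lemma, which is derived from [14] in Appendix A. We set $R_N^2:=C_0N\log^2(2N)$, where $C_0\ge3$ is a sufficiently large absolute constant.

**Lemma 3** *For every $Q\succ0$ of order $N$, there is a real matrix $A$ with $|\det A|=1$ such that $|Au|\le R_N$ for every $u\in\mathbb Z^N$ that minimizes $Q$ on $u+2\mathbb Z^N$.*

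## 3 The Upper Bound

The identity $4\sigma_v(X)=X[2v+e_0]-1$ gives

$$\mathrm{SC}_n=\{X\in\mathscr S_n\mid X[u]\ge1\text{ for all }u\in e_0+2\mathbb Z^{n+1}\}\,.\tag{4}$$

We first deal with singular matrices.

**Lemma 4** *The kernel of every extreme point $X$ of $\mathrm{SC}_n$ is a rational subspace.*

Proof. Let $K=\ker X$. By Kronecker's theorem, the closure of $\mathbb Z^{n+1}+K$ contains a rational subspace $W\supseteq K$. By (4) and continuity, $X[u]\ge1$ holds on $e_0+2\mathbb Z^{n+1}+W$.

Define the quadratic form $X'[u]:=\min_{w\in W}X[u+w]$, and let $X'':=X-X'\succeq0$. Then $X'[u]\ge1$ on $e_0+2\mathbb Z^{n+1}$. As $X[e_0]=1$, this forces $X'[e_0]=1$ and $X''[e_0]=0$. Both $X'$ and $X'+2X''$ thus belong to $\mathrm{SC}_n$, and $X$ is their midpoint. Hence $X''=0$. Since $X'$ vanishes on $W$, we obtain $W=K$. $\square$

**Theorem 1** *Every extreme point of $\mathrm{SC}_n$ is rational, with denominator at most*

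$$(2R_{n+1}^2)^{(n+1)(n+2)/2}=\exp\big(\tfrac12n^2\log n+O(n^2\log\log n)\big)\,.$$

Proof. Let $X$ be an extreme point. By Lemma 4, we can write $X=\pi^\top Y\pi$, where $\pi\colon\mathbb Z^{n+1}\to\mathbb Z^N$ is linear and surjective, $N\le n+1$, and $Y\succ0$. We have $Y[u]\ge1$ on $\Gamma:=\pi e_0+2\mathbb Z^N$. The set $T:=\{u\in\Gamma\mid Y[u]=1\}$ contains $\pi e_0$.

Suppose that a symmetric matrix $H\ne0$ satisfies $H[u]=0$ for all $u\in T$. There is $c>0$ with $Y[u]-1\ge c|u|^2$ on $\Gamma\setminus T$. Thus $X\pm\varepsilon\pi^\top H\pi\in\mathrm{SC}_n$ for small $\varepsilon$, a contradiction.

Consequently, $Y$ is the unique solution of $N(N+1)/2$ equations $Y[u]=1$ with $u\in T$. In the unknowns $Y_{ij}$, $i\le j$, the row belonging to $u$ has the integer entries $u_i^2$ and $2u_iu_j$, and its norm is at most $2|u|^2$. By Cramer's rule, the denominators of $Y$ and $X$ divide the determinant of this system.

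Let $A$ be given by Lemma 3 for $Y$. The map $Y\mapsto A^\top YA$ has determinant $(\det A)^{N+1}=\pm1$. Replacing each $u$ by $Au$ therefore preserves the absolute value of the determinant of the system. Every $u\in T$ minimizes $Y$ on $u+2\mathbb Z^N$, so that $|Au|\le R_N$. Hadamard's inequality now gives the bound. $\square$

## 4 A Badly Conditioned Cell

The lower bounds follow from one construction.

**Theorem 2** *For every sufficiently large $n$, there is a cell $Z\subset\mathbb Z^n$ of a positive definite form, together with points $p_1,p_2\in Z$, a primitive vector $p\in\mathbb Z^n$ and a number*

$$0<\eta\le\exp\big(-\tfrac12n^2\log n+O(n^2\log\log n)\big)\,,$$

*such that*

(a) *$0\in Z$, the set $Z$ spans $\mathbb R^n$, and $p_1+p_2\notin Z$;*

(b) *every quadratic polynomial $g$ vanishing on $Z$ satisfies $g(p)=\eta\,g(p_1+p_2)$.*

The basic tool is the following observation. If a quadratic polynomial $g$ with quadratic part $G$ vanishes at $x$, $x+u$ and $x+v$, then

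$$g(x+u+v)=2G(u,v)\,.\tag{5}$$

Each parallelogram of zeros thus imposes an orthogonality relation on $G$. We construct a lattice of rank $m+1$ in which such relations multiply a value of $G$ by roughly $m^{-m/2}$. We then take $k$ copies of this lattice and use each copy about $km$ times, once for almost every basis vector of the other copies.

### 4.1 A Single Multiplication

We write the points of $\mathbb Z^{m+1}$ as $(v,j)$ with $v\in\mathbb Z^m$, and set $\varphi(v,j):=j$.

**Lemma 5** *For every sufficiently large $m$, there is $Q_*\succ0$ of order $m+1$ for which $\Delta:=\{0,e_1,\dots,e_m\}$ is a cell and which has relevant vectors $z,\bar z$ with $\varphi(z),\varphi(\bar z)>0$ and*

$$\rho:=\frac{\varphi(z)}{\varphi(\bar z)}\le\Big(\frac{200}{\sqrt m}\Big)^m.$$

Proof. Choose $\theta$ uniformly from $[-5/\sqrt m,5/\sqrt m]^m$. For $j\ge1$, let $d(j)$ be the Euclidean distance from $j\theta$ to $\mathbb Z^m$. Each coordinate of $j\theta$ modulo one has density at most $1+\sqrt m/(10j)$. A ball of radius $r$ has volume at most $(r\sqrt{2\pi e/m})^m\le(5r/\sqrt m)^m$. Hence

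$$\Pr(d(j)\le r)\le\Big(\Big(1+\frac{\sqrt m}{10j}\Big)\frac{5r}{\sqrt m}\Big)^m.$$

For $r=1$ and large $m$, this is at most $(2/3)^m$. For $r=8$ and $j>m$, it is at most $(80/\sqrt m)^m$. Moreover, $\|\theta\|^2$ has expectation $50/3$.

Let $K:=\lfloor(\sqrt m/160)^m\rfloor$. The three conditions

$$\|\theta\|^2\le50,\qquad d(j)>1\ \text{ for }1\le j\le m,\qquad d(j)>8\ \text{ for }m<j\le K$$

fail with total probability at most $\frac13+m(2/3)^m+2^{-m}<1$. Fix $\theta$ satisfying them and define

$$Q_*[(v,j)]:=\|v+j\theta\|^2+(8j/K)^2.$$

The polynomial $\delta_m(v+j\theta)+(8j/K)^2$ has quadratic part $Q_*$. It is positive at all integer points with $j\ne0$, so $\Delta$ is a cell. We also have $Q_*\ge1$ on all non-zero integer points, and $Q_*>64$ on those with $|j|>m$.

Apply Lemma 1 to $(0,1)$. Since $Q_*[(0,1)]<64$, every summand has $|\varphi|\le m$. Thus some summand $z$ satisfies $1\le\varphi(z)\le m$.

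Next choose $v\in\mathbb Z^m$ with $v+K\theta\in[-\frac12,\frac12]^m$, so that $Q_*[(v,K)]\le m^2$. Lemma 1 writes $(v,K)$ as a sum of at most $m^2$ relevant vectors. One of them, $\bar z$, satisfies $\varphi(\bar z)\ge K/m^2$. Hence $\rho\le m^3/K$, which gives the claim for large $m$. $\square$

### 4.2 Chaining the Multiplications

Let $k\ge2$, and let $\mathbb Z^d$ be the direct sum of $k+1$ *blocks*.

- The blocks $a=1,\dots,k$ are copies of $\mathbb Z^{m+1}$ with the form $Q_*$. We write $e_i^a,z^a,\bar z^a,\Delta^a$ for the copies of the objects in Lemma 5, and $u^a$ for the copy of $(0,1)$. We set $\Delta^a_\circ:=\Delta^a\setminus\{e_m^a\}$.
- Block $0$ is $\mathbb Z^{m+k-1}$ with the form $\|\cdot\|^2$. Its unit vectors are called $s,t,c_1,\dots,c_{m-2},c'_1,\dots,c'_{k-1}$. Together with the origin, they form a cell $\Delta^0$.

Let $Q_0$ be the direct sum of these forms. The vectors $e_i^a$ with $i<m$ are called *rows*. We number them $r_1,\dots,r_\omega$, where $\omega=k(m-1)$, in the order $e^1_1,\dots,e^1_{m-1},e^2_1,\dots,e^k_{m-1}$.

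Define a linear function $\psi$ as follows. On block $0$, it is the sum of the coordinates belonging to $s$ and $t$. On each other block, $\psi(v,j)=v_m+Mj$, where $M$ is so large that $\psi(z^a),\psi(\bar z^a)>0$. Thus $\psi$ vanishes on all rows and on all $c_i,c'_a$, while $\psi(e_m^a)=1$.

**Definition 3** *A pair $(S,E)$ is* admissible *if $S$ is a Minkowski sum of non-empty subsets of distinct simplices $\Delta^a$, with $\psi=0$ on each subset, and $E$ is of one of the following types:*

(i) *a non-empty subset of $\Delta^b$, for a block $b$ not used by $S$;*

(ii) *a set $\{x,x'\}$ of relevant vectors from two different blocks not used by $S$, with $\psi(x),\psi(x')>0$.*

**Lemma 6** *If $(S,E)$ is admissible, then $S+E$ is a cell of $Q_1:=Q_0+\varepsilon\psi^2$ for all sufficiently small $\varepsilon>0$.*

Proof. In case (i), the set $S+E$ is a cell of $Q_0$. On this set, $\psi^2$ depends only on the component in the affinely independent set $E$, so it agrees with an affine function. Apply Lemma 2 to the difference.

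In case (ii), the set $S+\{0,x\}+\{0,x'\}$ is a cell of $Q_0$. Write its points as $y+\alpha x+\alpha'x'$ with $y\in S$ and $\alpha,\alpha'\in\{0,1\}$. On this cell, $\psi^2$ differs by an affine function from

$$\psi(x)\psi(x')\,(2\alpha\alpha'-\alpha-\alpha'+1)\,.$$

This expression is non-negative and vanishes exactly on $S+E$. Apply Lemma 2 again. $\square$

We use four families of admissible pairs.

**(C1)** For distinct $a,b\in\{1,\dots,k\}$, take $(\Delta^a_\circ,\Delta^b)$.

**(C2)** For $a\in\{1,\dots,k\}$, let $b_1<\dots<b_{k-1}$ be the other elements of $\{1,\dots,k\}$. Take $S=\Delta_\circ^a$ with each of the sets

$$E=\{s,\bar z^{b_1}\},\quad\{z^{b_1},\bar z^{b_2}\},\quad\dots,\quad\{z^{b_{k-2}},\bar z^{b_{k-1}}\},\quad\{z^{b_{k-1}},t\}\,.$$

**(C3)** For $i=1,\dots,m-2$, take

$$\Big(\sum_{a=1}^k\{0,e_i^a\},\{t,c_i\}\Big),\quad\Big(\sum_{a=1}^k\{e_i^a,e_{i+1}^a\},\{0,c_i\}\Big),\quad\Big(\sum_{a=1}^k\{0,e_{i+1}^a\},\{c_i,s\}\Big).$$

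**(C4)** For $a=1,\dots,k-1$, take $(\{0,e^a_{m-1}\},\{t,c'_a\})$ and $(\{0,e_1^{a+1}\},\{c'_a,s\})$. Also take $S=\{0,c'_a\}$ with each of the sets

$$E=\{e^a_{m-1},e^a_m\},\quad\{e^a_m,e^{a+1}_m\},\quad\{e^{a+1}_m,e^{a+1}_1\}\,.$$

Each pair in (C3) serves all $k$ blocks at once. This keeps the number of pairs small compared with $d$.

Let $\mathcal D$ consist of the sets $S+E$ from (C1)–(C4) and the two triangles $\{0,r_1,s\}$ and $\{0,r_\omega,t\}$.

**Lemma 7** *Suppose that a symmetric matrix $G$ satisfies $G(S-S,E-E)=\{0\}$ for all pairs in (C1)–(C4). Then*

$$G(r_\omega,t)=\rho^{(k-1)\omega}\,G(r_1,s)\,.$$

Proof. Let $r$ be a row in block $a$, and let $b\notin\{0,a\}$. By (C1), the linear function $G(r,\cdot)$ vanishes on $e_1^b,\dots,e_m^b$. On block $b$ it is thus a multiple of $\varphi$, so that $G(r,z^b)=\rho\,G(r,\bar z^b)$. Following the pairs in (C2), we obtain

$$G(r,t)=\rho^{k-1}G(r,s)\,.$$

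For consecutive rows in the same block, (C3) gives

$$G(e_i^a,t)=G(e_i^a,c_i)=G(e_{i+1}^a,c_i)=G(e_{i+1}^a,s)\,.$$

For consecutive rows in different blocks, (C4) gives

$$G(e^a_{m-1},t)=G(e^a_{m-1},c_a')=G(e^a_m,c_a')=G(e^{a+1}_m,c_a')=G(e^{a+1}_1,c_a')=G(e^{a+1}_1,s)\,.$$

Hence $G(r_l,t)=G(r_{l+1},s)$ for all $l<\omega$, and the claim follows. $\square$

It remains to show that these relations can hold with a non-zero value.

**Lemma 8** *There is $Q\succ0$ such that every member of $\mathcal D$ is a cell of $Q$.*

Proof. Choose $\varepsilon$ in Lemma 6 small enough for all pairs in (C1)–(C4) and for the two admissible pairs $(\{0,r_1\},\{0,s\})$ and $(\{0,r_\omega\},\{0,t\})$.

Let $\beta_l:=\rho^{(k-1)(l-1)}$. We define a symmetric matrix $B$ by its values on pairs of unit vectors. For a row $r_l$ in block $a$, and $b_1,\dots,b_{k-1}$ as in (C2), set

$$B(r_l,s)=\beta_l,\qquad B(r_l,u^{b_\nu})=\frac{\beta_l\,\rho^{\nu-1}}{\varphi(\bar z)},\qquad B(r_l,t)=\beta_{l+1}\,.$$

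If $r_l=e_i^a$ with $i\le m-2$, set $B(r_l,c_i)=B(r_{l+1},c_i)=\beta_{l+1}$. If $r_l=e^a_{m-1}$ with $a<k$, set

$$B(r_l,c'_a)=B(e_m^a,c'_a)=B(e_m^{a+1},c'_a)=B(r_{l+1},c'_a)=\beta_{l+1}\,.$$

No entry is assigned twice. All entries not determined by these rules and symmetry are zero.

We have $B(r_l,\bar z^{b_\nu})=\beta_l\rho^{\nu-1}$ and $B(r_l,z^{b_\nu})=\beta_l\rho^\nu$. It follows that $B(S-S,E-E)=\{0\}$ for all pairs in (C1)–(C4). Moreover, $B$ vanishes on any two rows.

Each set $S+E$ is a Minkowski sum of affinely independent sets lying in complementary coordinate subspaces. We have just seen that differences taken from distinct summands are orthogonal with respect to $B$. On $S+E$, the form $B[x]$ is therefore a sum of functions of the single components, and so it agrees with an affine function. By Lemma 2, the set $S+E$ is a cell of $Q_1+\varepsilon'B$ for small $\varepsilon'>0$.

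Finally, at the points $\alpha r_1+\alpha's$ with $\alpha,\alpha'\in\{0,1\}$, the form $B[x]$ differs by an affine function from $2\beta_1\alpha\alpha'$. As $\beta_1>0$, Lemma 2 shows that $\{0,r_1,s\}$ is a cell of $Q_1+\varepsilon'B$. The same argument applies to $\{0,r_\omega,t\}$. Take $Q:=Q_1+\varepsilon'B$. $\square$

### 4.3 Merging the Cells

The Cayley trick turns several cells into one, at the price of one variable per additional cell.

**Lemma 9** *Let $D_0,\dots,D_J\subset\mathbb Z^d$ be cells of the same form $Q$. Then*

$$Z:=(D_0\times\{0\})\cup\bigcup_{i=1}^J(D_i\times\{e_i\})\subset\mathbb Z^{d+J}$$

*is a cell of a positive definite form.*

Proof. Let $f_i$ define $D_i$. The differences $f_i-f_0$ are affine, so

$$F(x,y):=f_0(x)+\sum_{i=1}^Jy_i\,(f_i-f_0)(x)+C\,\delta_J(y)$$

is quadratic. Its quadratic part is positive definite for large $C$. We have $F(x,0)=f_0(x)$ and $F(x,e_i)=f_i(x)$.

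Completing the square in $x$ shows that the first two terms of $F$ sum to at least $-c(1+|y|^2)$, for some constant $c$. Every integer $y\notin\{0,e_1,\dots,e_J\}$ satisfies

$$\delta_J(y)\ge\max\{1,|y|^2-1\}\ge\tfrac13(1+|y|^2)\,.$$

Hence $F(x,y)>0$ for these $y$ if $C>3c$. $\square$

Proof of Theorem 2. We have $d=km+m+2k-1$, and our list $\mathcal D$ has $2k^2+4k+3m-9$ members. Choose

$$k:=\lfloor\log n\rfloor,\qquad m:=\Big\lfloor\frac{n-2k^2-6k}{k+4}\Big\rfloor.$$

Then $d+|\mathcal D|-1\le n$. Enumerate $\mathcal D$ as $D_0,\dots,D_J$, with repetitions so that $d+J=n$, and with $D_0=\{0,r_1,s\}$ and $D_1=\{0,r_\omega,t\}$. Let $Z$ be the cell given by Lemmas 8 and 9, and set

$$p_1:=(r_1,0),\qquad p_2:=(s,0),\qquad p:=(r_\omega+t,e_1),\qquad\eta:=\rho^{(k-1)\omega}.$$

Clearly $p$ is primitive, $0\in Z$, and $p_1+p_2\notin Z$.

To see that $Z$ spans $\mathbb R^n$, consider the span of all differences of two points in a common set $D_i$. It contains block $0$ and all $e_i^a$. Following (C2), it then contains $\bar z^{b_1}$ and hence all of block $b_1$, then block $b_2$, and so on. Using $a=1$ and $a=2$, we obtain all of $\mathbb R^d$. Since no $D_i$ is empty, $Z$ spans $\mathbb R^n$. This proves (a).

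Let $g$ vanish on $Z$, and let $G$ be its quadratic part restricted to $\mathbb R^d\times\{0\}$. By (5), the hypothesis of Lemma 7 holds. Applying (5) to $D_0$ and $D_1$ gives $g(p_1+p_2)=2G(r_1,s)$ and $g(p)=2G(r_\omega,t)$. This proves (b).

Finally, $km=n(1-O(1/\log n))$ and $\log m=\log n-O(\log\log n)$. By Lemma 5,

$$\log\frac1\eta\ge k(k-1)(m-1)\,m\Big(\frac12\log m-\log200\Big)=\frac12n^2\log n-O(n^2\log\log n)\,.\qquad\square$$

## 5 Extreme Points with Large Denominators

We now transfer Theorem 2 to the split closure. For $X\in\mathscr S_n$, write

$$X=\begin{pmatrix}1&x^\top\\x&\hat X\end{pmatrix},\qquad g_X(w):=\sigma_{(0,w)}(X)=\hat X[w]+x^\top w\,.$$

For fixed $X$, the slacks of the split inequalities with $v_0=0$ thus form a quadratic polynomial in $w$.

**Theorem 3** *For every sufficiently large $n$, there are an extreme point $X^*$ of $\mathrm{SC}_n$ and a facet-inducing split inequality $\sigma_v\ge0$ with*

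$$0<\sigma_v(X^*)\le\exp\big(-\tfrac12n^2\log n+O(n^2\log\log n)\big)\,.$$

Proof. Take $Z,p_1,p_2,p,\eta$ from Theorem 2. Since $0\in Z$, this cell is defined by a polynomial $F(w)=\Sigma[w]+\xi^\top w$ with $\Sigma\succ0$. Consider

$$X_\varepsilon:=\begin{pmatrix}1&\varepsilon\xi^\top\\\varepsilon\xi&\varepsilon\Sigma\end{pmatrix}.$$

For $v=(v_0,w)$ and $\kappa:=2v_0+1$, we have

$$\sigma_v(X_\varepsilon)=\frac{\kappa^2-1}4+\varepsilon\big(\Sigma[w]+\kappa\,\xi^\top w\big)\,.$$

If $\kappa=\pm1$, this equals $\varepsilon F(\pm w)\ge0$. If $|\kappa|\ge3$, it is at least $\kappa^2(\frac29-\frac\varepsilon4\xi^\top\Sigma^{-1}\xi)$. Hence $X_\varepsilon\in\mathrm{SC}_n$ for small $\varepsilon>0$. Moreover, $g_{X_\varepsilon}=\varepsilon F$, so $X_\varepsilon$ belongs to the face

$$\mathcal F:=\{X\in\mathrm{SC}_n\mid g_X(w)=0\text{ for all }w\in Z\}\,.$$

For $X\in\mathcal F$ and $w\in Z$, positive semidefiniteness gives $(x^\top w)^2\le\hat X[w]=-x^\top w$, and thus $\hat X[w]\le1$. Since $Z$ spans $\mathbb R^n$, the face $\mathcal F$ is compact.

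The linear function $X\mapsto g_X(p_1+p_2)$ attains its maximum over $\mathcal F$ at an extreme point $X^*$ of $\mathcal F$, which is also an extreme point of $\mathrm{SC}_n$. The maximum is positive because $F(p_1+p_2)>0$. By (5) and the Cauchy–Schwarz inequality, it equals $2\hat X^*(p_1,p_2)\le2$. Theorem 2(b) now yields

$$0<g_{X^*}(p)\le2\eta\,.$$

As $p$ is primitive, the vector $v=(0,p)$ has the required properties. $\square$

At a point with denominator $q$, every positive slack is at least $1/q$. Combining Theorems 1 and 3, we obtain

**Corollary 1** *Let $q(n)$ be the largest denominator of an extreme point of $\mathrm{SC}_n$. Let $\sigma(n)$ be the smallest positive slack of a split inequality at an extreme point of $\mathrm{SC}_n$. As $n\to\infty$, both $\log q(n)$ and $-\log\sigma(n)$ equal $\frac12n^2\log n+O(n^2\log\log n)$.*

## 6 Facets of the Integer Hull

Valid inequalities for $\mathrm{IQ}_n$ correspond to the elements of the cone $\mathcal E_n$ of quadratic polynomials that are non-negative on $\mathbb Z^n$. Every facet-inducing split inequality becomes $x_1(x_1-1)\ge0$ after an affine unimodular change of variables. We now determine how large the coefficients of a general facet remain after the best such change.

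**Definition 4** *Let $H(n)$ be the least number such that every facet of $\mathrm{IQ}_n$, after a suitable affine unimodular change of variables, is induced by a polynomial with integer coefficients of absolute value at most $H(n)$.*

We use a theorem of Erdahl [8, Theorem 2.1]; see also [7, Theorem 7 and Corollary 1]. It states that a generator $g$ of an extreme ray of $\mathcal E_n$ is a constant, the square of an affine function, or *perfect*. A perfect $g$ has two properties:

- Every quadratic polynomial vanishing on the integer zeros of $g$ is a multiple of $g$.
- After an affine unimodular change of variables, $g$ depends only on $x_1,\dots,x_N$ for some $1\le N\le n$. Its quadratic part is positive definite in these variables, and its zeros in $\mathbb Z^N$ affinely span $\mathbb R^N$.

By the first property, a perfect polynomial induces a facet. Conversely, a facet-inducing polynomial generates an extreme ray. It is not constant. It is not a square either, since $X\succeq0$ and $X[a]=0$ imply $Xa=0$, so that the face would have codimension at least $n+1$. The facet-inducing polynomials are thus exactly the perfect ones.

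We also note that if $g\in\mathcal E_n$ has quadratic part $G$ and vanishes at $0$ and at $u\in\mathbb Z^n$, then

$$G[u-2v]-G[u]=2\big(g(v)+g(u-v)\big)\ge0\qquad\text{for all }v\in\mathbb Z^n.\tag{6}$$

**Theorem 4** *As $n\to\infty$, we have $\log H(n)=\frac12n^2\log n+O(n^2\log\log n)$.*

Proof. For the lower bound, take the data of Theorem 2. The polynomials in $\mathcal E_n$ vanishing on $Z$ form a closed pointed cone, which is a face of $\mathcal E_n$. It contains a polynomial that is positive at $p_1+p_2$, so some generator $g$ of one of its extreme rays is positive there as well. Since $Z$ affinely spans $\mathbb R^n$, the polynomial $g$ is neither constant nor a square. Hence it induces a facet.

Suppose that, after scaling and an affine unimodular change of variables, $g$ has integer coefficients bounded by $H$. Let $G\succeq0$ be its quadratic part. By (6), each $p_i$ minimizes $G$ in its class modulo two. In the new coordinates this class contains a $0/1$-vector, so $G[p_i]\le n^2H$. As $g(p)$ is a positive integer, we obtain

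$$1\le g(p)=2\eta\,G(p_1,p_2)\le2\eta\,n^2H\,.$$

For the upper bound, let $g$ be perfect. We regard it as a polynomial in $N\le n$ variables, with positive definite quadratic part $G$ and with set of integer zeros $T\ni0$. Let $A$ be given by Lemma 3 for $G$. By (6), we have $|Au|\le R_N$ for all $u\in T$.

Let $\mu(x)$ be the vector of the $\tau=N(N+3)/2$ monomials of degree one or two. By perfection, the vectors $\mu(u)$, $u\in T$, span a hyperplane. Choose a basis $\mu(u_1),\dots,\mu(u_{\tau-1})$ among them. Then

$$\hat g(x):=\det\big(\mu(u_1),\dots,\mu(u_{\tau-1}),\mu(x)\big)$$

is a non-zero multiple of $g$ with integer coefficients. Applying $A$ to all arguments multiplies this determinant by $(\det A)^{N+2}=\pm1$.

Since $T$ contains $N$ linearly independent vectors, $\mathbb Z^N$ has a basis $b_1,\dots,b_N$ with $|Ab_i|\le NR_N$. We have $|\mu(y)|\le|y|+|y|^2$ for all $y$. Hadamard's inequality therefore gives

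$$|\hat g(x)|\le4N^2(2R_N^2)^\tau\qquad\text{for }x=\pm b_i\text{ and }x=b_i+b_j\,.$$

In the basis $b_1,\dots,b_N$, the coefficients of $\hat g$ are $\frac12(\hat g(b_i)\pm\hat g(-b_i))$ and $\hat g(b_i+b_j)-\hat g(b_i)-\hat g(b_j)$. Hence $H(n)\le12n^2(2R_n^2)^{n(n+3)/2}$. $\square$

## A Proof of Lemma 3

Let $\operatorname{cov}(\Lambda)$ denote the covering radius of a lattice $\Lambda$ within its linear span. A lattice is *stable* if it has determinant one and all its sublattices have determinant at least one. We use two published results.

1. **Canonical filtration** [9]; see also [14]. Every lattice $\Lambda$ has a chain of primitive sublattices $\{0\}=\Lambda_0\subset\dots\subset\Lambda_h=\Lambda$ with the following property. Let $M_i$ be the projection of $\Lambda_i$ orthogonally to $\Lambda_{i-1}$, let $d_i$ be its rank, and let $a_i:=(\det M_i)^{1/d_i}$. Then each $a_i^{-1}M_i$ is stable, and $a_1<\dots<a_h$.

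2. **Covering radius of stable lattices** [14]. There is an absolute constant $C_1$ such that every stable lattice of rank $d$ has covering radius at most $C_1\sqrt d\,\log(2d)$.

Proof of Lemma 3. Apply the first result to $\Lambda:=Q^{1/2}\mathbb Z^N$, and set $\gamma:=C_1^2\log^2(2N)$. Rounding successively in $M_j,\dots,M_1$ and using the second result, we get

$$\operatorname{cov}(\Lambda_j)^2\le\sum_{i\le j}\operatorname{cov}(M_i)^2\le\gamma\sum_{i\le j}d_ia_i^2\,.$$

Let $u$ minimize $Q$ on $u+2\mathbb Z^N$, and let $x:=\frac12Q^{1/2}u$. Then $0$ is a point of $\Lambda$ closest to $x$. Decompose $x=x_1+\dots+x_h$ orthogonally, with $x_i\in\operatorname{span}M_i$. The origin is also a point of $\Lambda_j$ closest to the projection $x_1+\dots+x_j$. Therefore

$$\sum_{i\le j}|x_i|^2\le\gamma\sum_{i\le j}d_ia_i^2\qquad\text{for }j=1,\dots,h\,.$$

Multiply the $j$-th inequality by $a_j^{-2}-a_{j+1}^{-2}>0$, where $a_{h+1}^{-2}:=0$, and sum over $j$. This gives

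$$\sum_{i=1}^ha_i^{-2}|x_i|^2\le\gamma\sum_{i=1}^hd_i=\gamma N\,.$$

Let $P$ be the linear map acting as multiplication by $a_i^{-1}$ on $\operatorname{span}M_i$. Its determinant is $1/\det\Lambda$. Hence $A:=PQ^{1/2}$ has determinant one, does not depend on $u$, and satisfies $|Au|^2=4|Px|^2\le4\gamma N$. The lemma follows with $C_0:=\max\{3,4C_1^2\}$. $\square$
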